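# Factorial Lifetime of the Competitive Nash Equilibrium among Prudent Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equilibrium selection by Langevin dynamics in the game of Marsili and Zhang, where $n$ identical risk-averse players buy or sell at a linear price. We prove that if marginal utility is convex, Lipschitz and not affine, then any fixed amount of noise selects the competitive, zero-profit state as $n\to\infty$, whatever other equilibria exist. For fixed noise below an explicit level, this state lives for a time $(n!)^{1/2+o(1)}$. The exponent depends neither on the noise nor on the utility. For quadratic utility we show that the predicted selection threshold $r=9/4$ fails at every fixed noise. For some of these games, the limits of vanishing noise and of many players give opposite answers.

---

A game with several Nash equilibria does not say which one will be played. A standard remedy is to let the players make small mistakes and to ask where they spend their time [1,2]. One usually sends the noise to zero at a fixed number of players. In a market, however, the players are many and each of them stays imprecise.

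Marsili and Zhang [3,4] studied this second regime. They found that the competitive equilibrium of a Cournot game, a tragedy of the commons [5], has $n-1$ soft modes, each with variance of order $n$. With risk aversion the game acquires a second, efficient equilibrium. Using a closure approximation, they concluded that the soft modes do not affect the choice between the two. An energy function of total production decides it, and transitions take a time exponential in $n$.

Exponential times are also those of the rigorous theory of mean-field diffusions, from Dawson and Gärtner [6] to recent work on reversible systems [7–9]. In two-strategy population games with noisy best responses, the order of the small-noise and large-population limits is immaterial [10]. It is known that the order can matter under imitation [11] and in spatial games [12].

Here we treat the dynamics of [3] without approximation. For prudent players the soft modes create a barrier of order $n\log n$, which no energy of order $n$ can offset. The effect is a relative of order by disorder [13]. There is no Gibbs formula to exploit, however, because the dynamics is not a gradient flow.

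Player $i$ chooses $x_i\in\mathbb R$, a negative value being a purchase. A bar denotes the average over players. The utilities are
$$u_i=\phi(w_i),\qquad w_i=x_iV,\qquad V=1-\bar x, \tag{1}$$
where $V$ is the profit per unit. Put $f=\phi'$. Each player follows his own gradient, perturbed by an independent Brownian motion:
$$dx_i=\Big(V-\frac{x_i}{n}\Big)f(w_i)\,dt+\sqrt D\,dB_i. \tag{2}$$
We assume throughout:

**(A)** *$f$ is $C^1$ and convex, $f(0)=1$, $-L\le f'\le0$, and $\ell=-f'(0)>0$.*

Convexity of $f$ is prudence in the sense of Kimball [14]. The quadratic utility of [3] is the borderline case $f=1-2rw$. Arbitrarily close to it lie the non-affine examples
$$f(w)=1-2rw+\epsilon\big(\sqrt{1+w^2}-1\big),\qquad 0<\epsilon\le2r. \tag{3}$$

For large $n$ the game has the competitive equilibrium $x_N$, where every $x_i=n/(n+1)$ and $V=1/(n+1)$. Suppose that $f$ vanishes at some $w^*<1/4$, as it does in the quadratic case for $r>2$. Then there is also an efficient equilibrium $x_r$, where all players choose the smaller root of $x(1-x)=w^*$ and attain the maximum of $\phi$. In the quadratic case the energy of [3] is, up to normalization,
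$$\Psi(V)=V^2-\tfrac{4r}{3}V^3+rV^4. \tag{4}$$
For $r>2$ it has minima at $0$ and at $V_r>1/2$, separated by a maximum at $V_+=1-V_r$. Since $\Psi(V_r)<0$ exactly when $r>9/4$, the prediction of [3] is that $x_r$ is selected for $r>9/4$.

We shall see that (2) has a unique stationary law $\nu$. Let $\tau_\delta$ be the first time that $|V|\ge\delta$. Before that time the mean utility is at most $\phi(0)+\delta$, by concavity.

**Theorem 1.** *Assume (A), with $f$ not affine.*

*(i) Fix $\delta,D_0>0$ and put $\kappa=\min\{1,1/(2LD_0)\}$. Let $D\le D_0$ be fixed, or depend on $n$ with $D\log n\to\infty$. Then*
$$\nu(|V|\ge\delta)\le (n!)^{-\kappa/2+o(1)}.$$
*Starting from $x_N$, for every $\epsilon>0$ we have $\tau_\delta\ge(n!)^{\kappa/2-\epsilon}$ with probability tending to one. From any $x$, the mean time to reach $|V|\le\delta$ is at most $V(x)^2+e^{Cn/D}$.*

*(ii) Fix $D>0$, $x_*\in\mathbb R$ and $\rho>0$, and let $A=\{\max_i|x_i-x_*|\le\rho\}$. Then $\nu(A)\ge(n!)^{-1/2-o(1)}$, and the mean time to reach $A$ from $x_N$ is at most $(n!)^{1/2+o(1)}$.*

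*In particular, for every fixed $D\le1/(2L)$ and $\delta>0$,*
$$\nu(|V|\ge\delta)=(n!)^{-1/2+o(1)},\qquad \frac{\log\tau_\delta}{\log n!}\to\frac12\quad\text{in probability from }x_N. \tag{5}$$
*The same holds for the weight and the hitting time of any cube $A$ with $\rho<|1-x_*|$, such as a small cube around $x_r$.*

Thus noise selects the tragedy of the commons, however deep the efficient well may be. Even in the borderline case the energy criterion fails.

**Theorem 2.** *Let $f=1-2rw$. For every fixed $D>0$ there is $r_D>9/4$ such that, for $2<r<r_D$, the probability $\nu(|V|\ge1/10)$ is exponentially small in $n$.*

The competitive state does lose above $9/4$ if the noise is removed first.

**Theorem 3.** *Let $r>9/4$ and $0<\delta<1/(2r)$. There are $\epsilon_0>0$ and $n_0$ such that, if (A) holds, $|f'+2r|\le\epsilon_0$ everywhere and $n\ge n_0$, then $\nu(|V|\le\delta)\to0$ as $D\to0$.*

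For the games (3) with $r>9/4$ and small $\epsilon$, the two iterated limits of $\nu(|V|\le\delta)$ are therefore $0$ and $1$.

The idea behind Theorem 1 is the following. Near $V=0$ the positions spread over a range $\sqrt n$. If the price then moves, prudent losers push it back harder than winners resist, with a force that grows with the spread. To escape, almost all players must first gather in a range of order one, up to logarithms. Each pays a factor $n^{-1/2}$ in probability for doing so. The proof must show that price fluctuations offer no cheaper way to gather them, and it must cope with single players who become as large as the whole market.

We begin with some elementary bounds. Below, $n$ is large, $\mathcal L$ is the generator of (2), and $C,c$ are positive constants independent of $n$. Until Theorem 1(i) is proved, they are also uniform in $D\le D_0$. Inequalities for $\mathcal L$ are integrated by stopping at the exit from a large ball and using Fatou's lemma. By (A),
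$$f(w)\ge1-\ell w,\qquad wf(w)\le w,\qquad |f(w)|\le1+L|w|. \tag{6}$$
Write $\bar f$ for the average of $f(w_i)$. Then
$$dV=\Big(-V\bar f+\frac1n\overline{xf}\Big)dt-\sqrt D\,d\bar B. \tag{7}$$
Since $\bar w=V(1-V)\le\min\{|V|,1/4\}$, we have $\bar f\ge1-\ell\bar w$ and $\overline{wf}\le1/4$. Hence, for $\zeta>0$,
$$\mathcal LV^2\le\frac{D+1}{n}-2V^2\bar f\le C_0-2V^2,\qquad
\mathcal Le^{\zeta V^2}\le\zeta\Big[\frac{D+1}{n}-2V^2\Big(\bar f-\frac{\zeta D}{n}\Big)\Big]e^{\zeta V^2}. \tag{8}$$

The soft modes are best described in the variables
$$s=t/n,\qquad \xi_i=x_i\sqrt{\ell/n},\qquad v=V\sqrt{\ell n}=\sqrt{\ell n}-\sum_i\xi_i.$$
Put $\sigma^2=\ell D$, $\lambda=L/\ell$ and $g(u)=f(u/\ell)$. Then $g(u)\ge1-u$, $ug(u)\le u$ and $|g'|\le\lambda$. Equation (2) becomes
$$d\xi_i=b(\xi_i,v)\,ds+\sigma\,dW_i,\qquad b(\xi,v)=(v-\xi)g(\xi v).$$
We have $b(-\xi,-v)=-b(\xi,v)$. For $\xi>0$, the bounds $vg(\xi v)\le v$ and $g(\xi v)\ge1-\xi v$ give
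$$b(\xi,v)\le v(1+\xi^2)-\xi. \tag{9}$$
As is usual for Riccati equations (compare [15]), we pass to the angles $\theta_i=\arctan\xi_i$. They satisfy
$$d\theta_i=\big[b(\xi_i,v)\cos^2\theta_i-\sigma^2\xi_i\cos^4\theta_i\big]ds+\sigma\cos^2\theta_i\,dW_i. \tag{10}$$
By (9), the drift is at most $v-\frac12\sin2\theta_i$ when $\theta_i>0$, and at least this when $\theta_i<0$. The price therefore cancels in the gap $\gamma_{ij}=\pi-\theta_i+\theta_j$ between a large seller and a large buyer. Define
$$J=V^2+\frac1{n^2}\sum_{i\ne j}\Phi(1/\gamma_{ij}),\qquad \Phi(y)=\sum_{k\ge3}\frac{(y-2)_+^k}{k!}.$$

**Lemma 1.** *The process does not explode, and it is ergodic with a unique stationary law $\nu$. Moreover $\mathbb E_xJ(x(t))\le e^{-t/n}J(x)+C_1$ and $\nu(J)\le C_1$.*

*Proof.* If $\gamma=\gamma_{ij}\le1/2$, write $\theta_i=\pi/2-\alpha$ and $\theta_j=-\pi/2+\alpha'$, so that $\alpha+\alpha'=\gamma$. In time $s$, the drift of $\gamma$ is at least $\frac12(\sin2\alpha+\sin2\alpha')\ge\gamma/2$, and its variance rate is at most $\sigma^2\gamma^4$. So $y=1/\gamma$ has drift at most $\sigma^2-y/2$ and variance rate at most $\sigma^2$. Thus
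$$n\mathcal L\Phi\le(\sigma^2-y/2)\Phi'+\tfrac12\sigma^2\Phi''\le C-\Phi.$$

On a sublevel set of $J$, $V$ is bounded and the smallest gap is bounded below. So either $\max x_i$ is bounded above or $\min x_i$ is bounded below. Since $\sum x_i=n(1-V)$, the sublevel set is compact. The claims follow from the last display, (8), and the Lyapunov criteria for non-degenerate diffusions [16, Chs. 3–4]. ∎

Fix $0<\delta\le1$ with $\beta=1-\ell\delta\ge1/2$, and call $\{|V|\le\delta\}$ the strip. There $\bar f\ge\beta$. By (8), the function $E=\exp(\beta nV^2/2D)=\exp(\beta v^2/2\sigma^2)$ satisfies
$$\mathcal LE\le\Big(\frac CD-\frac{\beta^2v^2}{2\sigma^2}\Big)E \tag{11}$$
in the strip. The right side is positive only where $nV^2\le C$, so it is at most $e^{C/D}$. For any initial point with $|V|\le\delta/2$ we obtain
$$\mathbb P(\tau_\delta\le n^2)\le e^{-\beta n\delta^2/2D}\big(e^{\beta n\delta^2/8D}+n^2e^{C/D}\big)\to0. \tag{12}$$

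This leaves the players time to spread out. The main estimate says that no large group of them can easily gather again. For a set $I$ of $m\ge n/2$ players, let $\langle\cdot\rangle$ be the average over $I$, and put
$$Z=\langle\theta^2\rangle-(1-\eta)\langle\theta\rangle^2+\frac1n,\qquad h_I=Z^{-k}E,\qquad k=\frac{\omega m}{2}.$$
Note that $h_I\le n^ke^{n/D}$ in the strip.

**Lemma 2.** *Let $0<\omega<1$ and $2\omega LD_0<\beta^2$. If $\eta>0$ is small enough, then in the strip*
$$\mathcal Lh_I\le e^{Cn/D}-h_I.$$
*This holds also for affine $f$.*

*Proof.* Constants may depend on $\eta$. Let $\mathrm{Var}=\langle\theta^2\rangle-\langle\theta\rangle^2$ and $\psi_i=\theta_i-(1-\eta)\langle\theta\rangle$. Then $Z=\mathrm{Var}+\eta\langle\theta\rangle^2+1/n$ and $\partial Z/\partial\theta_i=2\psi_i/m$ for $i\in I$. Also
$$\langle\psi^2\rangle\le Z,\qquad \langle\theta^2\rangle\le Z/\eta,\qquad |\langle\psi\rangle|=\eta|\langle\theta\rangle|\le\sqrt{\eta Z}.$$

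Split the drift in (10) as $a(\theta_i)+e_i$, where $a(\theta)=vg(\xi v)\cos^2\theta$ and $\xi=\tan\theta$. Both $|\xi|\cos^2\theta$ and $\sin^2\theta$ are at most $|\theta|$, so
$$|a(\theta)|\le|v|+\lambda v^2|\theta|,\qquad |e_i|\le(1+\sigma^2+\lambda|v|)|\theta_i|.$$
From $ug(u)\le u$ we also get
$$a'(\theta)=v^2g'(\xi v)-\frac{2\xi v\,g(\xi v)}{1+\xi^2}\ge-\lambda v^2-|v|.$$
Hence the covariance of $\theta$ and $a$ over $I$ is at least $-(\lambda v^2+|v|)\mathrm{Var}$. Further, $\langle|\theta|\rangle\le|\langle\theta\rangle|+\sqrt{\mathrm{Var}}$ gives
$$\eta|\langle\theta\rangle\langle a\rangle|\le|v|\sqrt{\eta Z}+\lambda v^2\big(\eta\langle\theta\rangle^2+\sqrt\eta\,Z\big).$$
These two bounds control $\langle\psi a\rangle$. By Cauchy–Schwarz, $|\langle\psi e\rangle|\le C(1+|v|)Z$. The Itô term of $Z$ is at least $\sigma^2(1-1/m)\langle\cos^4\theta\rangle\ge\sigma^2(1-1/m-2Z/\eta)$. Altogether, in time $s$ the drift of $Z$ is at least
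$$\sigma^2(1-1/m)-2(1+\sqrt\eta)\lambda v^2Z-2|v|\sqrt{\eta Z}-C(1+|v|)Z.$$

The variance rate of $Z$ is at most $4\sigma^2Z/m$. Its covariation rate with $v$ has absolute value
$$2\sigma^2|\langle\psi\cos^2\theta\rangle|\le2\sigma^2\big(\sqrt{\eta Z}+Z/\sqrt\eta\big).$$
Itô's formula and (11) now give
$$\frac{\mathcal Lh_I}{h_I}\le\frac kn\Big[-\Big(1-\omega-\frac3m\Big)\frac{\sigma^2}{Z}+2(1+\sqrt\eta)\lambda v^2+\frac{4\sqrt\eta\,|v|}{\sqrt Z}+C(1+|v|)\Big]-\frac{\beta^2v^2}{2\sigma^2}+\frac CD.$$

Use $2|v|/\sqrt Z\le\sigma^2/Z+v^2/\sigma^2$ and $C|v|\le\eta v^2/\sigma^2+C'$. Since $\omega/4\le k/n\le\omega/2$ and $\lambda\sigma^2=LD$, the coefficient of $v^2/\sigma^2$ is at most
$$\omega(1+\sqrt\eta)LD+2\sqrt\eta-\beta^2/2.$$
For small $\eta$ this is negative, and $1-\omega-3/m-2\sqrt\eta$ is bounded away from zero. Therefore
$$\mathcal Lh_I\le\Big(\frac CD-\frac{cD}{Z}\Big)h_I.$$
If $Z\le c'D^2$, the right side is at most $-h_I$. Otherwise $h_I\le(c'D^2)^{-k}e^{n/D}\le e^{Cn/D}$. The lemma follows after enlarging $C$. ∎

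Two general observations turn such inequalities into statements about long times. First, suppose that $0\le U\le Ke^{n^2/2}$ and $\mathcal LU\le K-U/2$ in the strip. Then $\mathbb E[U(x(n^2));\tau_\delta>n^2]\le3K$. Optional stopping gives
$$\mathbb P\big(\tau_\delta>n^2,\ U\ge u\text{ at some time in }[n^2,\,t\wedge\tau_\delta]\big)\le(3+t)K/u. \tag{13}$$

Second, let $0\le\delta'<\delta$. Suppose that $\mathbb P_x(\tau_\delta\ge N)\ge1/2$ whenever $|V(x)|\le\delta'$, and that the mean time to return from $|V|=\delta$ to $|V|\le\delta'$ is at most $R$. Cut the trajectory into cycles at these returns. Each cycle lasts at least $N$ with conditional probability at least $1/2$, so on average at most $2(t/N+1)$ cycles begin before time $t$. By ergodicity,
$$\nu(|V|\ge\delta)\le2R/N. \tag{14}$$

*Proof of Theorem 1(i).* Fix $\omega\in(0,\kappa)$. Decreasing $\delta$ only strengthens the claims, so we may assume that Lemma 2 applies. A convex, non-affine $f$ lies above two lines of different slopes. Thus $f(w)\ge c|w|-\ell_1w-C$ for some $\ell_1$, and in the strip
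$$\bar f\ge c|V|\,\overline{|x|}-C. \tag{15}$$

Let $F=\exp\{(V^2/\delta^2-1)\,n\log n\}$. In the strip $F\le1$, and $\mathcal LF\le n^2F$ by (8). Take $m=n-\lfloor n/\log n\rfloor$, and put $\varepsilon_n=(n^{-1}\log^7n)^k$. There are three cases.

- If $|V|\le\delta/2$, then $\mathcal LF+F/2\le2n^{2-3n/4}$.
- If $|V|\ge\delta/2$ and $\overline{|x|}\ge\log^2n$, then (8) and (15) give $\mathcal LF\le-F$.
- If $\overline{|x|}\le\log^2n$, then some set $I$ of $m$ players has $|x_i|\le\log^3n$ throughout. For this set $\varepsilon_nh_I\ge1$, while $\mathcal LF+F/2\le2n^2$.

By Lemma 2, the function
$$U=F+4n^2\varepsilon_n\sum_{|I|=m}h_I$$
therefore satisfies $\mathcal LU\le K-U/2$ in the whole strip, with
$$K=2n^{2-3n/4}+4n^22^n\varepsilon_ne^{Cn/D}=n^{-\omega n/2+o(n)}.$$
The last equality uses $1/D=o(\log n)$. Also $U\le n^n$ in the strip, and $U\ge1$ on its boundary. By (12) and (13), with probability tending to one,
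$$\tau_\delta\ge N:=1/(nK),$$
uniformly over initial points with $|V|\le\delta/2$.

It remains to bound the return time. Put $\mu=2(2C_0+1)n/(D\delta^2)$ and
$$G=V^2+\mu^{-1}e^{\mu(C_0+1)}\big(1-e^{-\mu V^2}\big).$$
The variance rate of $V^2$ is $4DV^2/n$. So for $|V|\ge\delta/2$, (8) gives
$$\mathcal LG\le C_0-2V^2-(C_0+1)e^{\mu(C_0+1-V^2)}\le-1.$$
The mean time to reach $|V|\le\delta/2$ is thus at most $G\le V^2+e^{Cn/D}$. Apply (14), let $\omega\uparrow\kappa$, and recall that $\log n!\sim n\log n$. ∎

We next show that the exponent $1/2$ cannot be improved. From now on constants may depend on $D$.

**Lemma 3.** *Fix $D$, the cube $A$ and a constant $C_*$. From any point with $J\le C_*$, the process spends at least one unit of time in $A$ before time $n^2$, with probability at least $\varrho_n=n^{-n/2-o(n)}$.*

*Proof.* Add to (2) a control drift $\mathbf u$, and call $\frac1{2D}\int|\mathbf u|^2dt$ its cost. Switch it off if the cost reaches $H$, and let $\mathbb Q$ be the resulting law. The Girsanov density has $(1+\epsilon)$-th moment at most $e^{\epsilon(1+\epsilon)H}$. By Hölder's inequality, every event $\mathcal E$ satisfies
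$$\mathbb P(\mathcal E)\ge\mathbb Q(\mathcal E)^{1+1/\epsilon}e^{-(1+\epsilon)H}. \tag{16}$$

We use four controls in succession. The first two remove very large players, and both add $\Gamma v+p$ to the drift of every $\xi_i$ for $0\le s\le S$. Here $\Gamma=\ell/4$, $p$ is a constant, $S\ge1$, and $|V|\le C$ initially. Since $\bar f+\Gamma\ge1$, under $\mathbb Q$ we have
$$d\frac{v^2}{2n}\le(C-v^2-pv)\,ds+dM,$$
where $M$ is a local martingale with variance rate $\sigma^2v^2/n$.

With $\mathbb Q$-probability at least $e^{-C_2nS}$, all the noises satisfy $|\sigma W_i|\le1/4$ on $[0,S]$. By the exponential martingale inequality, the bound $M_s\le\frac12\int_0^sv^2+\sigma^2(C_2+1)S$ holds for all $s\le S$, except with probability $e^{-(C_2+1)nS}$. We work on the intersection of these two events. There
$$\frac{v_s^2}{2n}+\frac12\int_0^sv^2\le CS-p\int_0^sv, \tag{17}$$
with $C$ independent of $p$. Hence $V^2$ and $\int v^2$ are at most $C(1+p^2)S$. The cost $\frac{n}{2\sigma^2}\int(\Gamma v+p)^2$ stays below $H=C'(1+p^2)nS$, so the control is never switched off. By (16), any property of the path that holds on this event has $\mathbb P$-probability at least $e^{-C(1+p^2)nS}$.

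Put $y_i=\xi_i-\sigma W_i$, so that $\dot y_i=b(\xi_i,v)+\Gamma v+p$. We claim that for $y\ge K_0=2+2\Gamma$ and $|\xi-y|\le1/4$,
$$b(\xi,v)+\Gamma v\le v(1+y^2)-y/2. \tag{18}$$
If $v>\xi$, this follows from $b\le v-\xi$ and $\Gamma\le y^2$. If $v\le\xi$, then $b\le(v-\xi)(1-\xi v)=v(1+\xi^2)-\xi(1+v^2)$. The claim then follows from $|v|\le(1+v^2)/2$ and $|\xi^2-y^2|\le y/2+1/16$.

Define
$$\alpha_+=\frac\pi2-\arctan\max_iy_i,\qquad \alpha_-=\frac\pi2+\arctan\min_iy_i,\qquad \alpha_0=\operatorname{arccot}K_0<\frac12.$$
By (18) and its mirror image, for almost every $s$,
$$\dot\alpha_\pm\ge\mp v+\frac{\alpha_\pm}{4}\mp p\sin^2\alpha_\pm\qquad\text{whenever }\alpha_\pm\le\alpha_0. \tag{19}$$

*Step 1: bounding one side.* Take $p=0$ and $S=10\log\log n$. Initially $\gamma=\alpha_++\alpha_-\ge1/(3\log n)$, because $J\le C_*$. By (19), $\dot\gamma\ge\gamma/4$ while $\gamma\le\alpha_0$. So $\gamma\ge\alpha_0$ on $[S/2,S]$. By (17), this interval contains a time at which $|v|\le C$. At that time $\max\xi_i\le K_1$ or $\min\xi_i\ge-K_1$, where $K_1=\cot(\alpha_0/2)+1/4$. Such a state is therefore reached with probability at least $e^{-Cn\log\log n}$.

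*Step 2: bounding the other side.* Restart from such a state. Suppose that $\min\xi_i\ge-K_1$; the other case follows by changing the signs of $\xi,v,p$. Take $S=2$ and a large constant $p>0$. Put $\alpha_1=\operatorname{arccot}K_1$ and $\alpha_p=\min\{1/(4p),\alpha_1/2\}$, and let $s_*$ be the first time that $\alpha_+\ge\alpha_p$.

Before $s_*$, (19) gives $\dot\alpha_+\ge-v$. So $\int v\ge-\alpha_p$ over every interval before $s_*$. The inequality for $\alpha_-$ then gives $\alpha_-\ge\alpha_1/2$ up to $s_*$. Also $|\bar\xi|=\sqrt{\ell/n}\,|1-V|\le1$. Consequently $\overline{|y|}\le K_2$ up to $s_*$, with $K_2$ independent of $p$.

Suppose that $s_*>1$. Since $p\alpha_p\le1/4$, (17) bounds $\int_0^1v^2$ independently of $p$. We have $|b+\Gamma v|\le C(1+y^2)(1+v^2)$. By Jensen's inequality, the average of $(1+y_i^2)^{-1}\ge(1+|y_i|)^{-2}$ is at least $(1+K_2)^{-2}$. The average of $\arctan y_i$ thus increases over $[0,1]$ by at least $p(1+K_2)^{-2}-C$. Fix $p$ so that this exceeds $\pi$, which is impossible. Hence $s_*\le1$, and at time $s_*$ both $\alpha_\pm\ge\alpha_p$.

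Whenever $\alpha_\pm\le\alpha_p$ we have $\dot\alpha_\pm\ge-|v|$, and $\int_0^2v^2\le C$. By Cauchy–Schwarz, both angles stay above $\alpha_p/2$ for a further time $c$. This interval contains a time at which $|v|\le C$. So with probability at least $e^{-Cn}$ we reach a state with
$$\max_i|x_i|\le C\sqrt n,\qquad |V|\le C/\sqrt n.$$

*Step 3: gathering the players.* Restart, and put $z_i=x_i-\bar x$ and $t'=n+1-t$. For $0\le t\le n$, choose the control so that the total drift of $x_i$ is $V-z_i/t'$. Without the switch-off, this process is Gaussian. Here $V$ is an Ornstein–Uhlenbeck process, and $z_i$ has mean $z_i(0)t'/(n+1)$ and variance at most $Dt'$.

In every fixed $L^q$ norm, $V=O(n^{-1/2})$ and $x_i=O(n^{1/2})$. By (6), the drift in (2) is then $O(n^{-1/2})$ in $L^2$. The mean cost is therefore at most
$$H_0=\frac{n}{2D}\int_1^{n+1}\Big(\sqrt{D/t'}+\frac{C}{\sqrt n}\Big)^2dt'=\frac n2\log n+O(n).$$
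At time $n$ the mean of $\overline{x^2}$ is bounded. Let $0<\epsilon<1$. By Markov's inequality, with probability at least $\epsilon/4$ the cost is below $(1+\epsilon)H_0$ and $\overline{x^2}\le C/\epsilon$ at time $n$. By (16), the true process reaches $\overline{x^2}\le C/\epsilon$ with probability at least $c_\epsilon e^{-(1+\epsilon)^2H_0}$.

*Step 4: reaching $A$.* Take the path that moves in a straight line to $(x_*,\dots,x_*)$ in unit time and then rests there for unit time. Make the total drift equal to its velocity. With $\mathbb Q$-probability at least $e^{-Cn}$, all $\sqrt D|B_i|$ stay below $\rho$. On this event $\overline{x^2}$ stays bounded and the drift in (2) is at most $C_\epsilon(1+|x_i|)$ in absolute value, so the cost is $O(n)$. By (16) this step has probability at least $e^{-C_\epsilon n}$.

The four steps take less than $n^2$ units of time. Multiply their probabilities by the strong Markov property, and let $\epsilon\to0$. ∎

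*Proof of Theorem 1(ii).* Take $C_*=2C_1+2$, so that $\nu(J\le C_*)\ge1/2$ by Lemma 1. Stationarity and Lemma 3 give $\nu(A)\ge\varrho_n/(2n^2)$.

Let $\tau_A$ be the hitting time of $A$, and put $\tilde J=J+(C_1+1)/\varrho_n$. Treating $J\le C_*$ and $J>C_*$ separately, Lemmas 1 and 3 give
$$\mathbb E_x\big[\tilde J(x(n^2));\ \tau_A>n^2\big]\le\tilde J(x)-1.$$
Iteration yields $\mathbb E_x\tau_A\le n^2\tilde J(x)$, and $J(x_N)\le1$. The final assertions of the theorem follow from (i) with $D_0=D$ and from (ii), applied to a cube contained in $\{|V|\ge\delta\}$. ∎

For quadratic utility, (15) is no longer available. The spread of the players still stiffens the price, but now only by an amount of order one.

*Proof of Theorem 2.* Let $2<r\le5/2$ and $\delta=1/10$. Put $q(V)=1-2rV(1-V)$, so that $\Psi'=2Vq$, and $1/2\le q\le2$ in the strip. Equation (7) becomes exactly
$$dV=\Big[-V\big(q(V)+\overline{\xi^2}\big)+\frac{1-V}{n}\Big]dt-\sqrt D\,d\bar B. \tag{20}$$

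Apply Lemma 2 to the set of all players, with $\omega=\min\{1/2,1/(50D)\}$. Its constants are uniform in $r$. For fixed $z>0$, the inequality $\overline{\xi^2}\le z$ implies $h_I\ge(2z)^{-\omega n/2}$. By (13), we can fix $z\in(0,1)$, depending only on $D$, such that with probability tending to one $\overline{\xi^2}>z$ throughout $[n^2,e^{n/D}\wedge\tau_\delta]$.

Put $\tilde\Psi=\Psi+zV^2/2$ and $G=e^{n\tilde\Psi/D}$. In the part of the strip where $\overline{\xi^2}\ge z$, (20) gives
$$\mathcal LG\le\Big[C-\frac nD\,zV^2\Big(q+\frac z2\Big)\Big]G\le C'.$$
Start from $V=0$. By (12) with $\delta/4$ in place of $\delta$, with probability tending to one $|V|\le\delta/4$ until time $n^2$. Moreover $\tilde\Psi(\pm\delta/4)<\tilde\Psi(\delta)\le\tilde\Psi(-\delta)$. Optional stopping for $G$ from time $n^2$ shows that, with probability tending to one,
$$\tau_\delta\ge N=n^{-1}e^{n\tilde\Psi(\delta)/D}.$$

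For $V\le0$ the drift in (20) is at least $1/n$, so the mean time from $V=-\delta$ to $V=0$ is at most $n$. For $V\ge0$ the drift is at most $-\Psi'/2+1/n$. Hence the increasing function
$$R(V)=\frac{2n}{D}\int_0^Vdy\int_y^\infty dy'\,\exp\Big\{\frac nD\big[\Psi(y)-\Psi(y')\big]+\frac2D(y'-y)\Big\}$$
satisfies $\mathcal LR\le-1$ there. It bounds the mean time to reach $V=0$, and Laplace's method gives
$$\log R(\delta)\le\frac nD\big(\Psi(\delta)-\Psi(V_r)\big)_++o(n).$$
By (14) with $\delta'=0$,
$$\nu(|V|\ge\delta)\le\exp\Big\{-\frac nD\Big[\min\{\Psi(\delta),\Psi(V_r)\}+\frac{z\delta^2}{2}\Big]+o(n)\Big\}.$$
Finally, $\Psi(V_r)$ is continuous in $r$ and nonnegative for $r\le9/4$. So the square bracket remains positive up to some $r_D>9/4$. ∎

When $D\to0$ at fixed $n$, the players no longer spread. We use the Freidlin–Wentzell lower bound [17]. If a control $\mathbf u$ steers the noiseless system from $x$ into an open set, with action $\mathcal I=\frac12\int|\mathbf u|^2dt$, then the diffusion gets there in the same time with probability at least $e^{-(\mathcal I+1)/D}$. This holds for small $D$, uniformly over initial points near $x$.

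*Proof of Theorem 3.* Put $\Delta=\Psi(V_+)-\Psi(V_r)$, and fix a small $\eta>0$ with $\Psi(V_r)+(2\Delta+3)\eta<0$. Let $\Sigma=\overline{(x-\bar x)^2}$ and $\mu=rV_+^2$, and define
$$\Lambda=(1-\eta)\big(\Psi(V)-\Psi(V_r)\big)+\mu\Sigma,\qquad \Omega=\{V>V_+,\ \Lambda\le(1-2\eta)\Delta\}.$$
The set $\Omega$ is disjoint from the strip, because $V_+>1/(2r)$. On $\Omega$, both $V$ and $\Sigma$ are bounded, $V$ stays away from $V_+$, and $|x_i|\le C\sqrt n$. The drift in (2) is therefore $V(1-2rx_iV)+O((\epsilon_0+n^{-1/2})|x_i|)$. It follows that
$$\frac Dn\,e^{-n\Lambda/D}\mathcal Le^{n\Lambda/D}=-\tfrac12\eta(1-\eta)\Psi'^2-2\mu(2rV^2-\mu)\Sigma+O(\epsilon_0+n^{-1/2}+D),$$
with an implied constant independent of $n$ and $D$.

For small $\epsilon_0$, large $n$ and small $D$, this is negative wherever $\Lambda\ge\eta$. From the core $\Omega\cap\{\Lambda<\eta\}$, the probability of leaving $\Omega$ by time $t$ is then at most $(1+nt/D)e^{n[\eta-(1-2\eta)\Delta]/D}$. So with probability at least $1/2$ the process stays in $\Omega$ for a time
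$$N=e^{n[(1-2\eta)\Delta-2\eta]/D}.$$

We now steer an arbitrary point of the strip to the core. Take $\epsilon_0$ so small that $\ell\delta<1$. Without noise, (6) and (7) give $\dot V\ge1/n$ for $V\le0$, and $\dot V\le-(1-\ell\delta)V+1/n$ for $0\le V\le\delta$. The free flow thus enters $0\le V\le\delta$ and stays there. Negative positions then rise at speed at least $|x_i|/n$, so eventually $\min x_i\ge-1$.

A common control $2/n$ now brings $V$ to zero with action at most $2$. At that point $\sum|x_i|\le3n$. The common control $1/n$ keeps $V=0$ and gives $\dot x_i=(1-x_i)/n$. Running it for a time $n\log(4n)$ and finishing along a straight segment, we reach $(1,\dots,1)$ with action $O(\log n)$.

It remains to move along the diagonal. Climb along $\dot V=\Psi'/2$, descend along $\dot V=-\Psi'/2$, and cross the critical points by short segments. This gives a fixed path from $0$ to $V_r$ with $\frac12\int(\dot V+\Psi'/2)^2dt\le\Psi(V_+)+\eta/2$. For small $\epsilon_0$ and large $n$, the total action therefore satisfies $\mathcal I+1\le n(\Psi(V_+)+\eta)$.

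Fix such an $n$, and consider the compact set $\mathcal K=\{|V|\le\delta,\ J\le J_0\}$. By a finite covering there is a time $T$, independent of $D$, with the following property. From any point of $\mathcal K$, the process avoids the strip during $[T,N]$ with probability at least $\frac12e^{-n(\Psi(V_+)+\eta)/D}$. For integers $0\le j\le N/T$, the events
$$\{x(jT)\in\mathcal K,\text{ and the strip is avoided during }[(j+1)T,\,jT+N]\}$$
are disjoint. By stationarity,
$$\nu(\mathcal K)\le\frac{2T}{N}e^{n(\Psi(V_+)+\eta)/D}=2Te^{n[\Psi(V_r)+(2\Delta+3)\eta]/D}\to0.$$
By Lemma 1, $\nu(J>J_0)\le C_1/J_0$ uniformly in $D\le1$. Let $J_0\to\infty$. ∎

We have found that the large fluctuations discovered in [3] also decide equilibrium selection. Among players with non-affine marginal utility satisfying (A), any bounded noise much larger than $1/\log n$ selects the competitive state. For fixed $D\le1/(2L)$ this state lasts for a time $(n!)^{1/2+o(1)}$. The proofs use identical players, a linear price and positions of both signs. Two quantities remain undetermined: the exact threshold for quadratic utility, and the lifetime exponent for $D>1/(2L)$, which Theorem 1 places between $1/(4LD)$ and $1/2$.

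---

[1] D. Foster and H. P. Young, Theor. Popul. Biol. **38**, 219 (1990).

[2] M. Kandori, G. J. Mailath and R. Rob, Econometrica **61**, 29 (1993).

[3] M. Marsili and Y.-C. Zhang, *Fluctuations around Nash equilibria in game theory*, Physica A **245**, 181 (1997).

[4] M. Marsili and Y.-C. Zhang, *Stochastic dynamics in game theory*, arXiv:cond-mat/9801309.

[5] G. Hardin, Science **162**, 1243 (1968).

[6] D. A. Dawson and J. Gärtner, Stochastics **20**, 247 (1987).

[7] K. Bashiri and G. Menz, arXiv:1910.11828.

[8] P. Monmarché, arXiv:2503.00157.

[9] S. Banerjee, arXiv:2610.08755.

[10] W. H. Sandholm, Theor. Econ. **5**, 1 (2010).

[11] K. Binmore and L. Samuelson, J. Econ. Theory **74**, 235 (1997).

[12] J. Miękisz, *Stochastic stability in spatial games*, arXiv:cond-mat/0409647.

[13] J. Villain, R. Bidaux, J.-P. Carton and R. Conte, J. Physique **41**, 1263 (1980).

[14] M. S. Kimball, Econometrica **58**, 53 (1990).

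[15] G. B. Ermentrout and N. Kopell, SIAM J. Appl. Math. **46**, 233 (1986).

[16] R. Khasminskii, *Stochastic Stability of Differential Equations*, 2nd ed. (Springer, 2012).

[17] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed. (Springer, 2012).
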